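# LOCAL Q-SUPERLINEAR CONVERGENCE OF SQP WITH NONUNIQUE MULTIPLIERS HAS NO BOREL CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sequential quadratic programming (SQP) method converges locally superlinearly when the Lagrange multiplier is unique and second-order sufficiency holds. We show that without uniqueness, no Borel condition on the problem data is both necessary and sufficient for this behaviour. We construct a family of convex quadratically constrained problems of fixed size that depends affinely on one real parameter. Slater's condition and strong second-order sufficiency hold, the multiplier set is a segment, and the primal iterates of exact SQP converge globally and at least linearly. Yet the set of parameter values for which all SQP sequences started near a solution converge Q-superlinearly is not Borel, nor even analytic, and its rational part is $\Pi^1_1$-complete. The same holds for Q-quadratic convergence, finite termination, and convergence of the multipliers. By contrast, convergence and R-superlinear convergence are Borel properties within this class of problems. The negative results extend to exact composite-step SQP, to restoration acting on slack variables, and to globalizations with a bounded penalty parameter.

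## 1 Introduction

We study the nonlinear program

$$
\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}
$$

with twice continuously differentiable data. Let $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$ be its Lagrangian, and let $\mathcal M(\bar x)$ be the set of Lagrange multipliers associated with a solution $\bar x$. From an iterate $(x^k,\mu^k)$, the SQP method moves to a stationary point $x^{k+1}$ and an associated multiplier $\mu^{k+1}$ of the subproblem

$$
\begin{aligned}
&\text{minimize} && \langle f'(x^k),x-x^k\rangle+\frac12\Big\langle \frac{\partial^2L}{\partial x^2}(x^k,\mu^k)(x-x^k),x-x^k\Big\rangle\\
&\text{subject to} && g(x^k)+g'(x^k)(x-x^k)\le0 .
\end{aligned}\tag{1.2}
$$

Local results for this method are of two types. *A priori* results deduce convergence from properties of the problem. The standard one, due to Bonnans [3], gives superlinear convergence when the multiplier is unique (the strict Mangasarian–Fromovitz constraint qualification, SMFCQ) and satisfies the second-order sufficient condition (SOSC). Izmailov, Kurennoy and Solodov [11] carried it over to inexact restoration and composite-step SQP by treating both as perturbed SQP methods. Uniqueness is also retained in extensions to conic constraints [14].

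*A posteriori* results assume that the primal-dual sequence converges. Then no constraint qualification is needed, and noncriticality of the limiting multiplier, a consequence of SOSC, makes the primal rate Q-superlinear; see [4] and [11, Theorems 2.2 and 3.2].

The gap between the two types of results thus concerns the convergence of the dual iterates. SMFCQ cannot simply be omitted, as Wright observed [17, 18]. It is not necessary either, since repeating a constraint does no harm. Most work on nonunique multipliers has therefore modified the method [5, 6, 8, 9, 17, 18]. There are also exact criteria for the rate of a given sequence, stated in terms of that sequence [4, 19]. This leaves open which condition *on the problem* should take the place of SMFCQ for the unmodified methods.

We prove that no Borel replacement can be exact, already for convex problems with Slater's condition, strong SOSC, and only two nonlinear constraints. For quadratic data of fixed size, the usual constraint qualifications, second-order conditions and Lipschitzian error bounds define semialgebraic sets of problems. Conditions that also involve limits or quantifiers over integers define Borel sets. Conditions asserting the existence of a certificate that passes a Borel test, such as a continuous Lyapunov function, define analytic sets. We exhibit a line segment of problems on which local Q-superlinear convergence is not an analytic property, so all these kinds of characterization are excluded. An undecidability theorem, such as that of [1] for stability of dynamical systems, would exclude only algorithms. Non-Borel results have played a similar role for classification problems in ergodic theory [7].

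In Section 2 we derive the SQP iteration for a class of convex problems. Section 3 contains the main construction: from any starting point, SQP either terminates or begins within five iterations to simulate a prescribed piecewise affine system, whose output controls the progress made at each step. Section 4 builds systems whose output detects infinite branches of trees. That section adapts known ideas, namely the Cantor encoding of stacks and the use of a real coefficient as an oracle [16], and the link between recurrence and infinite branches [10]. Section 5 proves the main results and shows that they have no analogue for the R-rate. Section 6 deals with composite-step, restoration and globalized methods.

The scope of the results is as follows. Subproblems are solved exactly. The problems have weakly active linear constraints, and their dimension is fixed but large. The slow sequences come from specially chosen starting points, which we do not claim form a set of positive measure. Rates are understood sequence by sequence, with no uniformity over starting points. A sequence *terminates* if it reaches a primal-dual solution, and it is then regarded as constant.

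Finally, we collect some notation and standard facts; see [12] and [15, Chapter 16]. We write $u_+$ for the componentwise positive part, $\mathbf 1$ for a vector of ones, and $\chi|k$ for the first $k$ terms of a sequence $\chi$. A set is *analytic* if it is the projection of a Borel set in a product of complete separable metric spaces. Borel sets are analytic, and so are preimages of analytic sets under continuous maps. By Souslin's theorem, an analytic set with analytic complement is Borel.

A set $\mathcal A\subset\{0,1\}^{\mathbb N}$ is $\Sigma^1_1$ if, for some primitive recursive predicate $R$,

$$
\chi\in\mathcal A\iff \exists\,\phi\in\mathbb N^{\mathbb N}\ \ \forall k\ \ R(\chi|k,\phi|k). \tag{1.3}
$$

Such sets are analytic, and some are not Borel, for example the set of codes of trees having an infinite branch. The $\Sigma^1_1$ subsets of $\mathbb N$ are defined similarly, and their complements are called $\Pi^1_1$. There exist $\Pi^1_1$-*complete* subsets of $\mathbb N$, to which all $\Pi^1_1$ sets computably reduce. They are undecidable, and are not even definable in first-order arithmetic. We identify $\chi\in\{0,1\}^{\mathbb N}$ with the point

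$$
c(\chi)=\sum_{i\ge0}2\chi_i3^{-i-1}
$$

of the Cantor set.

## 2 The model problem

Our problems have the variable $x=(y,t)\in\mathbb R^n\times\mathbb R$ and the form

$$
\begin{aligned}
&\text{minimize} && \tfrac12\langle Q_0y,y\rangle+t\\
&\text{subject to} && \tfrac12\langle Q_1y,y\rangle\le t,\quad \tfrac12\langle Q_2y,y\rangle\le t,\quad Py\le0 .
\end{aligned}\tag{2.1}
$$

Here $Q_0,Q_1,Q_2$ are symmetric positive definite, and $P\hat y<0$ for some $\hat y$. Set

$$
K=\{y\mid Py\le0\},\qquad D=Q_2-Q_1,\qquad H(\theta)=Q_0+Q_1+\theta D .
$$

The problem is convex, satisfies Slater's condition, and has the unique solution $\bar x=0$. Since $P^{\mathrm T}\nu=0$ and $\nu\ge0$ imply $\nu=0$, we have

$$
\mathcal M(\bar x)=\{(1-\theta,\theta,0)\mid\theta\in[0,1]\}.
$$

The Hessian of the Lagrangian with respect to $y$ is $H(\theta)$, which is positive definite. Hence the strong form of SOSC holds for every multiplier.

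We allow any starting point for which $Q_0+\mu_1^0Q_1+\mu_2^0Q_2$ is positive definite. This includes all $\mu^0\ge0$ and all $\mu^0$ near $\mathcal M(\bar x)$. The constraints of (1.2), in the unknown $(y',t')$, are

$$
\langle Q_jy,y'-y/2\rangle\le t',\quad j=1,2,\qquad y'\in K .
$$

Eliminating $t'$ leaves a strongly convex problem, so the primal solution exists and is unique. If the multiplier is not unique, any choice is allowed.

After the first iteration, $y\in K$ and $(\mu_1,\mu_2)=(1-\theta,\theta)$ with $\theta\in[0,1]$. Only $y$ and $\theta$ affect the next subproblem. Its optimality conditions read

$$
y^+=\operatorname*{argmin}_{v\in K}\Big\{\tfrac12\langle H(\theta)v,v\rangle-(\theta-\theta^+)\langle Dy,v\rangle\Big\}, \tag{2.2}
$$

$$
\theta^+\in\operatorname*{Argmin}_{\theta'\in[0,1]}\ \theta'\langle Dy,y-2y^+\rangle, \tag{2.3}
$$

together with $t^+=\max_j\langle Q_jy,y^+-y/2\rangle$. Comparing $\theta^+$ with $\theta$ in (2.3), and using (2.2) and the fact that $K$ is a cone, we get

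$$
(\theta-\theta^+)\langle Dy,y\rangle\ \ge\ 2(\theta-\theta^+)\langle Dy,y^+\rangle\ =\ 2\langle H(\theta)y^+,y^+\rangle. \tag{2.4}
$$

Thus, *if $y^+\ne0$, then $\theta-\theta^+$ and $\langle Dy,y\rangle$ are nonzero and have the same sign.* Note also that if $y^k=0$, the next iterate is a primal-dual solution.

We shall separate two kinds of behaviour.

**(F)** Every SQP sequence terminates.

**(S)** For every $\bar\mu\in\mathcal M(\bar x)$ there are feasible points $x^0$ arbitrarily close to $\bar x$ with the following property. Every SQP sequence started at $(x^0,\bar\mu)$ is infinite, $\{\mu^k\}$ has no limit, and

$$
\limsup_{k\to\infty}\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}>0 .
$$

## 3 Simulation of networks by SQP

By a *network* we mean a family of mappings

$$
\Phi_c(\zeta)=(W\zeta+b_c)_+,\qquad b_c=b+cb',\qquad \zeta\in\mathbb R^d,\ c\in[0,1],
$$

with rational $W,b,b'$, such that the last column of $W$ is zero and

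$$
\Phi_c([0,1]^d)\subset[0,1]^{d-1}\times[0,1/2]\qquad\text{for all } c\in[0,1].
$$

We call $a(\zeta)=\zeta_d$ the *output*. An orbit $\zeta^{k+1}=\Phi_c(\zeta^k)$ in $[0,1]^d$ is *live* if $a(\zeta^k)>0$ for all $k$. A live orbit is *recurrent* if, for some $\alpha>0$, there are infinitely many $k$ such that $a(\zeta^k)$, $a(\zeta^{k+1})$ and $a(\zeta^{k+2})$ are all at least $\alpha$.

Fix a network and $\varepsilon\in(0,1]$. Let $y$ consist of four blocks $(s_j,z_j)\in\mathbb R\times\mathbb R^d$, indexed by $j=0,1,2,3$ modulo 4, and define

$$
K=\{y\mid 0\le z_j\le\varepsilon s_j\mathbf 1\ \text{ for all } j\}.
$$

These inequalities can be satisfied strictly, and they imply $y\ge0$. Let

$$
S=\begin{pmatrix}0&-1&4&12\\-1&0&12&4\\4&12&0&-1\\12&4&-1&0\end{pmatrix},\qquad \beta_j=S_{j+1,j},
$$

so that $(\beta_0,\beta_1,\beta_2,\beta_3)=(-1,12,-1,12)$. Writing $s=(s_0,\dots,s_3)$, define symmetric matrices $G$ and $B$ by

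$$
\langle Gy,y\rangle=\|y\|^2+\langle\mathbf 1,s\rangle^2,
$$

$$
\langle By,y\rangle=\langle Ss,s\rangle+\sum_j\beta_j\Big(\langle z_{j+1},Wz_j+\varepsilon s_jb_c\rangle+a(z_j)^2\Big).
$$

Choose an integer $\gamma$ exceeding $\|B\|$ for all $\varepsilon,c\in[0,1]$. For $\varepsilon\le1/(4\gamma)$, the matrices

$$
Q_0=G-\varepsilon\gamma I,\qquad Q_1=\varepsilon\gamma I,\qquad Q_2=\varepsilon(\gamma I+B) \tag{3.1}
$$

are positive definite. Only $Q_2$ depends on $c$, and it does so affinely. We have $D=\varepsilon B$ and $H(\theta)=G+\varepsilon\theta B\succeq I/2$.

For $\sigma=\pm1$, let $v(y,\theta,\sigma)$ be the minimizer of $\frac12\langle H(\theta)v,v\rangle-\sigma\langle By,v\rangle$ over $K$. Its norm is at most $2\gamma\|y\|$. By (2.2),

$$
y^+=\varepsilon|\theta-\theta^+|\,v\big(y,\theta,\operatorname{sign}(\theta-\theta^+)\big), \tag{3.2}
$$

with $y^+=0$ if $\theta^+=\theta$. In particular, $\|y^+\|\le2\gamma\varepsilon|\theta-\theta^+|\|y\|$.

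We say that $y$ *lies in block $j$* if its other blocks vanish. We say that it *lies in a half* if either blocks $0,1$ or blocks $2,3$ vanish. If $y\in K\setminus\{0\}$ lies in block $j$, then $(s_j,z_j)=s_j(1,\varepsilon\zeta)$ with a unique $\zeta\in[0,1]^d$, which we call the *content* of $y$. In this case

$$
\langle By,y\rangle=\beta_j\varepsilon^2s_j^2a(\zeta)^2. \tag{3.3}
$$

**Lemma 3.1** *For all sufficiently small $\varepsilon$, the following assertions hold for all $c,\theta\in[0,1]$, $\sigma=\pm1$ and $y\in K\setminus\{0\}$, where $v=v(y,\theta,\sigma)$.*

*(a) If $\langle By,y\rangle\le\sqrt\varepsilon\|y\|^2$, then $v$ lies in a half.*

*(b) If $y$ lies in a half, then $\langle By,y\rangle\le\sqrt\varepsilon\|y\|^2$. If in addition $\langle By,y\rangle\ge-\sqrt\varepsilon\|y\|^2$, then $v$ lies in a block.*

*(c) If $y$ lies in block $j$ and has content $\zeta$, and $\sigma=\operatorname{sign}\beta_j$, then $v$ lies in block $j+1$. That block equals $\frac12|\beta_j|s_j(1,\varepsilon\zeta^+)$, where $\zeta^+$ is $\Phi_c(\zeta)$ with its last component multiplied by a factor in $[2/3,3/2]$.*

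**Proof.** On $K$ we have $\langle By,y\rangle=\langle Ss,s\rangle+O(\varepsilon^2)\|y\|^2$. On a half, $\langle Ss,s\rangle\le0$. This gives the first assertion of (b).

Suppose that one of the assertions about vanishing blocks of $v$ fails along a sequence $\varepsilon\to0$. Normalize $\|y\|=1$ and pass to a subsequence on which $\sigma$ is fixed and $y$ and $v$ converge. The $z$-parts of both limits are zero. Denote their $s$-parts by $s\ge0$ and $\bar v\ge0$, so that $\|s\|=1$.

The residual $H(\theta)v-\sigma By$ is bounded, belongs to the dual cone of $K$, and is orthogonal to $v$. Its $s$-part tends to

$$
r=\bar v+\langle\mathbf 1,\bar v\rangle\mathbf 1-\sigma Ss .
$$

Since $K$ contains the coordinate vectors of the variables $s_j$, we have $r\ge0$. Since $K$ is a product, orthogonality holds block by block. If block $j$ of $v$ is nonzero infinitely often, we can divide the corresponding equality by the $s_j$-component of $v$ and pass to the limit, which gives $r_j=0$.

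Now $r\ge0$ implies $2\langle\mathbf 1,\bar v\rangle\ge\max\{0,\max_i\sigma(Ss)_i\}$, while $r_j\ge\langle\mathbf 1,\bar v\rangle-\sigma(Ss)_j$. Therefore block $j$ of $v$ eventually vanishes whenever

$$
\sigma(Ss)_j<\tfrac12\max\{0,\ \max_i\sigma(Ss)_i\}. \tag{3.4}
$$

In case (a), $\langle Ss,s\rangle\le0$. Put $m_1=s_0+s_1$ and $m_2=s_2+s_3$. The matrix $S$ is invariant under the shift of indices by 2, so we may assume $m_1\ge m_2$. Then

$$
0\ge\tfrac12\langle Ss,s\rangle\ge4m_1m_2-\tfrac12m_1^2,
$$

and hence $m_2\le m_1/8$. It follows that

$$
(Ss)_2,\,(Ss)_3\ \ge\ 4m_1-m_2\ge\tfrac{31}{8}m_1,\qquad (Ss)_0,\,(Ss)_1\ \le\ 12m_2\le\tfrac32m_1 .
$$

Thus (3.4) holds for $j=0,1$ if $\sigma=1$, and for $j=2,3$ if $\sigma=-1$. This is a contradiction.

In cases (b) and (c), $s$ is a coordinate vector; in (b) this is because $s$ lies in a half and $\langle Ss,s\rangle=0$. Hence $Ss$ is a column of $S$, with entries $0,-1,4,12$ in some order. Condition (3.4) holds at all positions except that of the entry $12$ if $\sigma=1$, and except that of the entry $-1$ if $\sigma=-1$. In case (c) the exceptional position is $j+1$. This is again a contradiction.

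It remains to compute the nonzero block in (c). It minimizes

$$
\tau^2+\tfrac12\|z\|^2+\tfrac12\varepsilon\theta\beta_{j+1}a(z)^2-|\beta_j|s_j\Big(\tau+\tfrac{\varepsilon}{2}\langle z,W\zeta+b_c\rangle\Big)
$$

subject to $0\le z\le\varepsilon\tau\mathbf 1$. This function is separable. Its minimizer over $(\tau,z)\ge0$ is the stated vector, with the factor $1/(1+\varepsilon\theta\beta_{j+1})$. For $\varepsilon\le1/24$ this factor belongs to $[2/3,3/2]$. Then $\zeta^+\in[0,1]^d$, so the upper bounds on $z$ hold as well. ∎

Since the last column of $W$ is zero, the factor in (c) does not accumulate. Under repeated application of (c), the contents agree with an exact orbit of $\Phi_c$ in the first $d-1$ components, and agree with its output up to a factor in $[2/3,3/2]$.

**Theorem 3.1** *Given a network, for all sufficiently small $\varepsilon$ and all $c\in[0,1]$ the problem (2.1), (3.1) has the following properties.*

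*(i) Every SQP sequence satisfies $\|y^{k+1}\|\le2\gamma\varepsilon\|y^k\|$ and $|t^{k+1}|\le2\gamma\varepsilon\|y^k\|^2$ for $k\ge1$.*

*(ii) If $\Phi_c$ has no live orbit, then (F) holds.*

*(iii) If $\Phi_c$ has a recurrent orbit, then (S) holds.*

**Proof.** Assertion (i) follows from (3.2), the formula for $t^+$, and the bounds $\|Q_1\|,\|Q_2\|\le2\gamma\varepsilon\le1/2$.

To prove (ii), suppose that $y^k\ne0$ for all $k$. By (2.4), $\theta^{k+1}\ne\theta^k$ for $k\ge1$. Call $y$ *high* if $\langle By,y\rangle>\sqrt\varepsilon\|y\|^2$, and *low* if $\langle By,y\rangle<-\sqrt\varepsilon\|y\|^2$. For small $\varepsilon$, (3.2) gives

$$
2|\langle By,y^+\rangle|\le4\gamma^2\varepsilon\|y\|^2\le\sqrt\varepsilon\|y\|^2 .
$$

By (2.3), a high $y$ therefore yields $\theta^+=0$, and a low $y$ yields $\theta^+=1$. So two consecutive iterates with indices at least 1 cannot both be high, nor both be low.

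In particular, $y^k$ is not high for some $k\in\{1,2\}$. By Lemma 3.1(a) and (b), each of $y^{k+1}$ and $y^{k+2}$ lies in a half and is not high. One of them is not low, and by Lemma 3.1(b) its successor lies in a block.

Whenever an iterate lies in block $j$, (2.4) and (3.3) give $\operatorname{sign}(\theta-\theta^+)=\operatorname{sign}\beta_j$. Hence Lemma 3.1(c) applies at all subsequent iterations, and the contents follow an orbit of $\Phi_c$. This orbit is not live, so some content has zero output. At that iteration $\langle By,y\rangle=0$, and (2.4) gives $y^+=0$, a contradiction.

To prove (iii), define the *room* of an iterate lying in block $j$ to be $\theta$ if $\beta_j>0$, and $1-\theta$ if $\beta_j<0$. It is the distance from $\theta$ to the endpoint of $[0,1]$ towards which $\theta$ is allowed to move by (2.4). Given $\bar\mu$, choose $j$ so that the room is positive. Take an arbitrarily small $y^0$ in block $j$ whose content is the initial point of the recurrent orbit, and set $t^0=\frac12\max\{\langle Q_1y^0,y^0\rangle,\langle Q_2y^0,y^0\rangle\}$.

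Consider an iterate in block $j$ with positive room and positive output. If $y^+=0$, then (2.3) and (3.3) move $\theta$ to the endpoint just described. But then (3.2) and Lemma 3.1(c) give $y^+\ne0$. Hence $y^+\neq0$, the sign of $\theta-\theta^+$ is that of $\beta_j$, and $y^+$ lies in block $j+1$ with

$$
s^+_{j+1}=\tfrac12\varepsilon|\theta-\theta^+||\beta_j|s_j. \tag{3.5}
$$

The signs of the $\beta_j$ alternate, so the new room is at least $|\theta-\theta^+|>0$. By induction, the sequence is infinite and its contents follow the recurrent orbit.

Now consider an iteration at which the output of that orbit is at least $\alpha$. There are two possibilities. If $\theta^+$ is an endpoint of $[0,1]$, then $|\theta-\theta^+|$ equals the room, and the new room is 1. Otherwise $\langle By,y\rangle=2\langle By,y^+\rangle$ by (2.3), and so

$$
\varepsilon^2s_j^2(2\alpha/3)^2\le4\gamma^2\varepsilon|\theta-\theta^+|\|y\|^2\le4\gamma^2\varepsilon(1+d)|\theta-\theta^+|s_j^2 .
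$$

In the second case $|\theta-\theta^+|\ge\delta$, where $\delta\in(0,1]$ does not depend on the iteration. In both cases the new room is at least $\delta$.

Consequently, if the output is at least $\alpha$ at iterations $k$, $k+1$ and $k+2$, then $|\theta-\theta^+|\ge\delta$ at the last two of them. This happens infinitely often, so $\{\theta^k\}$ has no limit. By (3.5), there is $\delta'>0$ such that for all these $k$

$$
\|y^{k+2}\|\ge\delta'\|y^{k+1}\|,\qquad\|y^{k+3}\|\ge\delta'\|y^{k+2}\| .
$$

The first inequality and (i) give $t^{k+2}=O(\|y^{k+2}\|^2)$. The second then yields $\|x^{k+3}\|\ge\frac12\delta'\|x^{k+2}\|$ for all large such $k$. ∎

## 4 Networks and infinite branches

We next construct networks whose live orbits detect membership in a given $\Sigma^1_1$ set. It is convenient to describe them first as programs.

A *program* is a finite list of labelled instructions acting on registers $r_0,\dots,r_m\in[0,1]$. There are four types of instruction.

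1. *Push* a digit $e\in\{0,1\}$ on $r_i$: replace $r_i$ by $(r_i+2e)/3$.
2. *Load*: replace $r_0$ by $c$.
3. *Pop* $r_i$: if $r_i<2/5$, read the digit 0 and replace $r_i$ by $\min\{3r_i,1\}$. If $r_i>3/5$, read the digit 1 and replace $r_i$ by $\max\{3r_i-2,0\}$. Otherwise the run stops.
4. *Stop*.

Each push or load specifies the next label, and each pop specifies one for each digit. On points of the Cantor set, push and pop are the usual stack operations on digit sequences, and a pop never stops the run.

A run may begin at *any* label with *any* register values. It is *live* if it never stops and $r_1,\dots,r_m$ are positive at all times. A configuration is *marked* if $r_1,\dots,r_m\ge2/3$ and its instruction pops one of these registers.

**Lemma 4.1** *For every $\Sigma^1_1$ set $\mathcal A$ there is a program with the following properties for $c=c(\chi)$. If it has a live run, then $\chi\in\mathcal A$. If $\chi\in\mathcal A$, then it has a live run with infinitely many marked configurations.*

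**Proof.** A positive register can serve as a counter, with the finite value

$$
\min\{k\ge0\mid 3^kr_i\ge2/5\}.
$$

Pushing 1 sets this value to zero, and pushing 0 increases it by one. A pop that reads 0 decreases it by one. A pop that reads 1 certifies that the value was zero, and we follow it by pushing 1.

By [13], every primitive recursive function can be computed by setting counters to zero, incrementing them, copying them, and using nested bounded loops. Each bounded loop can be given a private counter, and copying can be done by two loops with an auxiliary counter. We may therefore assume that all loops have the form

> while $X>0$, decrease $X$ and execute a body that does not change $X$.

By induction on the nesting depth, a live run leaves such a piece of code after finitely many instructions, wherever it enters and whatever the counter values are.

Fix a primitive recursive bijective coding of finite sequences of natural numbers, with each code at least the length of its sequence. Let $R$ be as in (1.3). Let $T(\chi,u,v)$ be the following statement: the sequence $\phi$ coded by $v$ properly extends the one coded by $u$, and $R(\chi|k,\phi|k)$ holds for all $k$ up to the length of $\phi$. This is a primitive recursive predicate of $u$, $v$ and the code of $\chi|v$. By (1.3),

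$$
\chi\in\mathcal A\iff\text{there are }u_0,u_1,\dots\text{ with }T(\chi,u_i,u_{i+1})\text{ for all }i. \tag{4.1}
$$

The program uses $r_0$, a register $r_1$ that supplies guesses, and counters stored in $r_2,\dots,r_m$, two of which are called $U$ and $V$. It repeats the following cycle.

1. Push 1 on each of $r_1,\dots,r_m$, and then pop each of them once, ignoring the digits read.
2. Set $V=0$. Pop $r_1$ until a 1 is read, incrementing $V$ for each 0.
3. Set the auxiliary counters to zero. Load $r_0$ and pop it $V$ times, computing the code of the digit string read.
4. Evaluate $T(\chi,U,V)$. If it is false, stop. Otherwise copy $V$ to $U$.

Steps 3 and 4 use only loops of the above form. In a live run the loop in step 2 also ends, because $r_1>0$. Hence every live run reaches the beginning of step 1. From then on, step 1 restores all register values, step 3 reads $\chi|V$, and step 4 evaluates $T$ correctly. The successive values of $U$ satisfy (4.1), so $\chi\in\mathcal A$.

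Conversely, let $u_0,u_1,\dots$ satisfy (4.1). Start at step 1, with $r_1$ having the digit sequence $0^{u_1}1\,0^{u_2}1\cdots$, the register of $U$ having the digit sequence $0^{u_0}111\cdots$, and all other registers equal to 1. All registers remain in the Cantor set. The digit sequences of $r_1,\dots,r_m$ always contain infinitely many ones, so these registers remain positive. Every test in step 4 succeeds. The run is thus live, and it passes through a marked configuration in the middle of each execution of step 1. ∎

**Lemma 4.2** *For every program there is a network with the following properties for each $c\in[0,1]$. If the network has a live orbit, then the program has a live run. If the program has a live run with infinitely many marked configurations, then the network has a recurrent orbit.*

**Proof.** Let the labels be $1,\dots,N$. We represent configurations by points

$$
\xi=(\ell,r_0,\dots,r_m)\in X=[0,3N]\times[0,1]^{m+1},
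$$

where label $l$ corresponds to the interval $|\ell-(3l-1)|\le1$. By a *transition* $\nu$ we mean a push, a load, or a pop together with the digit read. Let $X_\nu\subset X$ be the box defined by the label of $\nu$ and, for a pop, by the inequality $r_i\le2/5$ or $r_i\ge3/5$. These boxes are compact and pairwise disjoint.

The result of the transition $\nu$ is $\Pi_X(F_\nu(\xi,c))$. Here $\Pi_X$ is the projection onto $X$, and $F_\nu$ is an affine mapping that sets $\ell$ to the midpoint of the interval of the next label. For a sufficiently large integer $\Lambda$, the mapping

$$
F(\xi,c)=\Pi_X\Big(\max_\nu\big\{F_\nu(\xi,c)-\Lambda\operatorname{dist}_\infty(\xi,X_\nu)\mathbf 1\big\}\Big),
$$

with the maximum taken componentwise, performs the transition $\nu$ on each $X_\nu$.

For a push or a load with label $l$, set $\psi_\nu(\xi)=1-|\ell-(3l-1)|$. For a pop, let $\psi_\nu$ be the minimum of this quantity and $2/5-r_i$ or $r_i-3/5$, according to the digit. Define

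$$
\psi(\xi)=\Big(\min\big\{1/2,\ r_1,\dots,r_m,\ \max_\nu\psi_\nu(\xi)\big\}\Big)_+ .
$$

An orbit of $F(\cdot,c)$ along which $\psi>0$ represents a live run. Conversely, a live run, represented using midpoints of label intervals, is an orbit along which $\psi>0$. At its marked configurations, $\psi\ge2/3-3/5=1/15$.

Both $F$ and $\psi$ are obtained from rational affine functions by linear combinations and maxima. Using $\max\{u,v\}=u_+-(-u)_++(v-u)_+$, we can write

$$
(F,\psi)=\Psi_p\circ\dots\circ\Psi_1\quad\text{on }X,\qquad p\ge3,
$$

where each $\Psi_i$ is the positive part of a rational affine function of its argument and $c$. Let $\omega$ be the upper corner of the box $X\times[0,1/2]$. By appending two layers, we may assume that $\Psi_p(w)=(\omega-w)_+$. This last layer maps every nonnegative vector into $X\times[0,1/2]$.

Consider the system with state $(w_0,\dots,w_{p-1},a)$ given by

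$$
w_i^+=\Psi_i(w_{i-1}),\quad i=1,\dots,p-1,\qquad (w_0^+,a^+)=\Psi_p(w_{p-1}).
$$

Let $w_0$ range over $X$. Successively choose rational boxes for $w_1,\dots,w_{p-1}$, with lower corner 0, each containing the image of the preceding box for all $c\in[0,1]$. After rescaling these boxes to unit cubes, the system is a network with output $a$.

In the unscaled variables, every orbit satisfies

$$
w_0^{k+p}=F(w_0^k,c),\qquad a^{k+p}=\psi(w_0^k).
$$

So a live orbit yields a live run. Conversely, given a live run $\{\xi^i\}$, set $w_0^0=\xi^0$ and $w_i^0=\Psi_i(w_{i-1}^0)$ for $i=1,\dots,p-1$. Then $a^{ip+j}=\psi(\xi^i)$ for all $i\ge0$ and $j=1,\dots,p$. If the run has infinitely many marked configurations, this orbit, taken from index 1 on, is recurrent with $\alpha=1/15$. ∎

## 5 The set of problems with superlinear convergence

Combining the previous two sections shows that the rate of SQP can encode any $\Sigma^1_1$ set.

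**Theorem 5.1** *Let $\mathcal A\subset\{0,1\}^{\mathbb N}$ be a $\Sigma^1_1$ set, and let $q\in(0,1)$. There exist rational matrices $P,Q_0,Q_1,Q',Q''$ such that for every $c\in[0,1]$ the choice $Q_2=Q'+cQ''$ gives a problem of the class (2.1), all of whose SQP sequences satisfy*

$$
\|y^{k+1}\|\le q\|y^k\|,\qquad|t^{k+1}|\le q\|y^k\|^2,\qquad k\ge1 .
$$

*Moreover, for $c=c(\chi)$, this problem has property (F) if $\chi\notin\mathcal A$, and property (S) if $\chi\in\mathcal A$.*

**Proof.** By Lemmas 4.1 and 4.2, there is a network such that $\Phi_{c(\chi)}$ has no live orbit if $\chi\notin\mathcal A$, and has a recurrent orbit if $\chi\in\mathcal A$. Apply Theorem 3.1 with a sufficiently small rational $\varepsilon\le q/(2\gamma)$. ∎

Our main result now follows by a suitable choice of $\mathcal A$.

**Theorem 5.2** *There is a family of problems as in Theorem 5.1 with the following property. Let $\mathcal C\subset[0,1]$ be any set that contains every $c$ for which (F) holds, and no $c$ for which (S) holds. Then $\mathcal C$ is not analytic, and hence not Borel. Furthermore, the set*

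$$
\{e\in\mathbb N\mid1-3^{-e-1}\in\mathcal C\}
$$

*is $\Pi^1_1$-complete.*

*In particular, this applies to the set of those $c$ for which all SQP sequences started sufficiently close to some primal-dual solution have any one of the following properties:*

*(a) $\{x^k\}$ converges to $\bar x$ Q-superlinearly;*

*(b) $\{x^k\}$ converges to $\bar x$ Q-quadratically;*

*(c) $\{(x^k,\mu^k)\}$ converges;*

*(d) the sequence terminates.*

**Proof.** Take a non-Borel $\Sigma^1_1$ set $\mathcal A_0\subset\{0,1\}^{\mathbb N}$, and a set $E\subset\mathbb N$ whose complement is $\Pi^1_1$-complete. The set

$$
\mathcal A=\{0\chi\mid\chi\in\mathcal A_0\}\ \cup\ \{1^{e+1}0\chi\mid e\in E,\ \chi\in\{0,1\}^{\mathbb N}\}
$$

is $\Sigma^1_1$ and is not Borel. For the corresponding family from Theorem 5.1,

$$
c(\chi)\in\mathcal C\iff\chi\notin\mathcal A .
$$

The mapping $c(\cdot)$ is continuous. If $\mathcal C$ were analytic, the complement of $\mathcal A$ would be analytic as well, and $\mathcal A$ would be Borel by Souslin's theorem. This is a contradiction.

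Since $c(1^{e+1}000\cdots)=1-3^{-e-1}$, this number belongs to $\mathcal C$ exactly when $e\notin E$. Finally, each of the local properties (a)–(d) is implied by (F) and is incompatible with (S). ∎

Each set defined by (a)–(d) is described by one universal quantifier over real sequences, together with quantifiers over integers. Its rational part is therefore $\Pi^1_1$, and so is $\Pi^1_1$-complete. Thus the theorem determines the exact logical complexity of these properties.

Theorem 5.2 also limits one-sided conditions. Every analytic sufficient condition for (a) misses a problem of the family on which SQP always terminates. Every analytic necessary condition for (a) is satisfied by a problem of the family with property (S).

The phenomenon is specific to the Q-rate, as the next statement shows. In particular, the conclusion of (S) in Theorem 5.1 cannot be strengthened to failure of R-superlinear convergence.

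**Proposition 5.1** *Among the problems (2.1) of a fixed size, those for which all SQP sequences $\{x^k\}$ converge to $\bar x$ form a Borel set. So do those for which all these sequences converge R-superlinearly.*

**Proof.** For rational $q\in(0,1]$ and $T\in\mathbb N$, let $\mathcal P(q,T)$ be the following statement. Whenever $y^0\in K$, $\|y^0\|=1$, $\theta^0\in[0,1]$, and the pairs $(y^k,\theta^k)$, $k=0,\dots,T$, are linked by (2.2) and (2.3), it holds that $\|y^k\|<q^k/2$ for some $k\in\{1,\dots,T\}$. By the Tarski–Seidenberg theorem [2], this is a semialgebraic condition on the data.

The relations (2.2), (2.3) define a closed set, are positively homogeneous in $(y,y^+)$, and imply $\|y^+\|=O(\|y\|)$. If $\mathcal P(q,T)$ holds, repeated application gives $\|y^k\|=O(q^k2^{-k/T})$ for every SQP sequence. If it fails for all $T$, a diagonal argument gives an SQP sequence with $\|y^k\|\ge q^k/2$ for all $k$.

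Recall that $t^{k+1}=O(\|y^k\|^2)$. Hence all sequences converge to $\bar x$ if and only if $\mathcal P(1,T)$ holds for some $T$. All of them converge R-superlinearly if and only if for every $q$ there is $T$ such that $\mathcal P(q,T)$ holds. Both conditions are Borel. ∎

## 6 Composite-step, restoration and globalized methods

The methods of [11] are stated for problems with equality and nonnegativity constraints. Introducing slack variables in (2.1), (3.1) and eliminating $t$, we obtain

$$
\begin{aligned}
&\text{minimize} && \tfrac12\langle(Q_0+Q_1)y,y\rangle+u_1\\
&\text{subject to} && \tfrac12\langle Dy,y\rangle-u_1+u_2=0,\quad Py+u_3=0,\quad(y,u)\ge0,
\end{aligned}\tag{6.1}
$$

where the bound $y\ge0$ is redundant. Let $\theta$ be the multiplier of the single nonlinear constraint. The optimality conditions of the SQP subproblem for (6.1) reduce to (2.2) and (2.3). Moreover, $u_1^+,u_2^+=O(\|y\|^2)$ and $u_3^+=-Py^+$. So the proofs above apply with $(u_1,u_2)$ in place of $t$.

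The composite-step method [11, Algorithm 6.1] with zero forcing functions generates the same iterates as SQP. The same is true of the restoration method [11, Algorithm 4.1] with zero forcing functions and the following natural feasibility phase. If the linear constraints and the bounds hold, raise one of $u_1,u_2$ by the absolute value of the residual of the nonlinear constraint. Otherwise, which can occur only at the starting point, return any feasible point.

Indeed, the Lagrangian of (6.1) is quadratic. Hence the optimality phase at a feasible point has the same optimality system as the SQP subproblem at that point, after the usual shift of the multiplier. That subproblem does not depend on the current slacks.

We turn to globalization for (2.1), (3.1). For $\rho\ge1$ and $y\in K$, consider the penalty function

$$
\varphi(x)=f(x)+\rho\sum_{j=1}^2\Big(\tfrac12\langle Q_jy,y\rangle-t\Big)_+ .
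$$

Let $\hat\varphi$ be its usual model at the current iterate, obtained by linearizing $f$ and the two constraints and adding the quadratic term of (1.2). The multipliers of these constraints do not exceed $\rho$, so the SQP point $x^+$ minimizes $\hat\varphi$ subject to the linear constraints. With $\Delta y=y^+-y$, strong convexity in $y$ gives

$$
\mathrm{pred}:=\varphi(x)-\hat\varphi(x^+)\ \ge\ \tfrac12\langle H(\theta)\Delta y,\Delta y\rangle\ \ge\ \tfrac14\|\Delta y\|^2 .
$$

On the other hand, $Q_0\preceq H(\theta)$, and the violation of the $j$-th constraint at $x^+$ is at most $\frac12\langle Q_j\Delta y,\Delta y\rangle$. Therefore $\varphi(x^+)-\hat\varphi(x^+)\le\frac32\rho\gamma\varepsilon\|\Delta y\|^2$, and

$$
\varphi(x)-\varphi(x^+)\ \ge\ (1-6\rho\gamma\varepsilon)\,\mathrm{pred}. \tag{6.2}
$$

Since $\varepsilon$ can be taken arbitrarily small, we arrive at the following statement.

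**Theorem 6.1** *Theorems 5.1 and 5.2 remain valid for the problems written in the form (6.1), and for the composite-step and restoration methods specified above, with rates measured in the variable $(y,u)$.*

*Given $\bar\rho\ge1$ and $\eta\in(0,1)$, they also remain valid for any method for (2.1) that keeps $\rho\in[1,\bar\rho]$ and takes the full primal-dual SQP step whenever $\varphi(x)-\varphi(x^+)\ge\eta\,\mathrm{pred}$. Here starting points are restricted to $y^0\in K$ and $\mu^0\in\mathcal M(\bar x)$.*

**Proof.** For the first assertion, the methods generate the same pairs $(y^k,\theta^k)$ as SQP. For the second, choose $\varepsilon\le(1-\eta)/(6\bar\rho\gamma)$ in the proof of Theorem 5.1. By (6.2), every step is then a full SQP step. The starting points constructed for (S) satisfy the stated restriction. ∎

The second assertion covers the Armijo rule for $\varphi$ with parameter below $1/2$, because the decrease predicted by the linear model is at most $2\,\mathrm{pred}$. For starting points close enough to $\bar x$, it also covers trust-region rules that start with a fixed positive radius and do not reduce it after a step with reduction ratio at least $\eta$. In that case all SQP steps lie inside the trust region by Theorem 3.1(i).

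Our argument does not cover restoration by Euclidean projection [11, Algorithm 3.1], which perturbs $y$, or subproblems solved with nonzero tolerances. Stabilized SQP converges locally superlinearly for every problem of the class (2.1), by [5]. The obstruction found here therefore belongs to the unstabilized iteration: it lies in the passage from the a posteriori theory, where convergence of the multipliers is assumed, to an exact a priori condition that guarantees it.

## References

[1] V.D. Blondel, O. Bournez, P. Koiran, and J.N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. J. Comput. System Sci. 62 (2001), 442–462.

[2] J. Bochnak, M. Coste, and M.-F. Roy. Real Algebraic Geometry. Springer, Berlin, 1998.

[3] J.F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. 29 (1994), 161–186.

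[4] D. Fernández, A.F. Izmailov, and M.V. Solodov. Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J. Optim. 20 (2010), 3312–3334.

[5] D. Fernández and M.V. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. 125 (2010), 47–73.

[6] A. Fischer. Modified Wilson's method for nonlinear programs with nonunique multipliers. Math. Oper. Res. 24 (1999), 699–727.

[7] M. Foreman, D.J. Rudolph, and B. Weiss. The conjugacy problem in ergodic theory. Ann. of Math. 173 (2011), 1529–1586.

[8] W.W. Hager. Stabilized sequential quadratic programming. Comput. Optim. Appl. 12 (1999), 253–273.

[9] N.T.V. Hang and E. Sarabi. Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741, 2026.

[10] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM 33 (1986), 224–248.

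[11] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Some composite-step constrained optimization methods interpreted via the perturbed sequential quadratic programming framework. Optim. Methods Softw. 30 (2015), 461–477.

[12] A.S. Kechris. Classical Descriptive Set Theory. Springer, New York, 1995.

[13] A.R. Meyer and D.M. Ritchie. The complexity of loop programs. In Proceedings of the 22nd ACM National Conference, pp. 465–469, 1967.

[14] A. Mohammadi, B.S. Mordukhovich, and M.E. Sarabi. Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity. arXiv:1910.06894, 2019.

[15] H. Rogers. Theory of Recursive Functions and Effective Computability. McGraw-Hill, New York, 1967.

[16] H.T. Siegelmann and E.D. Sontag. Analog computation via neural networks. Theoret. Comput. Sci. 131 (1994), 331–360.

[17] S.J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11 (1998), 253–275.

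[18] S.J. Wright. Modifying SQP for degenerate problems. SIAM J. Optim. 13 (2002), 470–497.

[19] Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.
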